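\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\algrenewcommand\alglinenumber[1]{\textbf{Step #1.}}

\title{\textbf{PLS-completeness of Pareto critical improvement for a class of multiobjective interval valued problems, with application in portfolio selection with short sales}}
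\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this article, we determine the complexity of the task that a descent method is meant to perform: given a point, find a Pareto critical point that is at least as good in every objective. We treat a fixed number of objectives on a budget hyperplane. One objective is a positive definite quadratic form, and the others are linear functions with interval coefficients plus interval weighted $\ell_1$ costs. We first give a polynomial-time test for Pareto criticality and a finite exact method. We then prove that the task is complete for the class PLS of polynomial local search problems. Hardness already holds for mean--variance selection with $n$ assets and short sales, when only the expected returns are intervals and the covariance matrix has condition number at most $n^\gamma$, for any fixed $\gamma>0$. The hard instances have interval widths that differ by exponential factors. Without short sales, or with exact returns, one convex quadratic program suffices. The main step is to prove that finding a local maximizer of a strictly convex quadratic function on a cube is PLS-complete.

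\medskip
\noindent\textbf{Keywords:} Multiobjective interval valued optimization; Pareto critical point; PLS-completeness; Convex quadratic maximization; Portfolio selection.

\medskip
\noindent\textbf{MSC classification:} 90C29, 90C60, 90C70, 68Q17

\section{Introduction}

A decision maker with several criteria usually starts from a decision that is already in place. An investor, for example, holds a portfolio and wants a new one whose return and risk are both no worse, and which admits no further common improvement. Multiobjective descent methods are designed for this purpose. They decrease all the objectives together and aim at a Pareto critical point. The steepest descent method of Fliege and Svaiter~\cite{FS} and the proximal gradient method of Tanabe \textit{et al.}~\cite{TFY} are the basic examples.

\medskip
\noindent When the data are uncertain, the objectives can be modeled with the interval arithmetic of Moore~\cite{Moore} and differentiated by means of the generalized Hukuhara ($gH$) difference of Stefanini~\cite{Stef}. For such problems, Mondal and Ghosh~\cite{MG} gave a steepest descent method, and Mondal \textit{et al.}~\cite{MGK,MGLL} gave Newton and conjugate gradient methods. Recently, Jayswal and Sunidhi~\cite{JS} proposed a proximal gradient method for composite objectives, with an $\mathcal O(1/\sqrt k)$ bound on its search directions. They applied it to a two-asset, long-only Markowitz model~\cite{Mark} with interval data and transaction costs, and named faster rates and constrained problems as future goals. These works leave a prior question open: how hard is the task itself? Interval coefficients make this question nontrivial even for linear objectives, because the lower endpoint of $[a,b]\odot x_j$ has a concave kink at $x_j=0$.

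\medskip
\noindent For real valued problems, such questions are studied through the class PLS of Johnson \textit{et al.}~\cite{JPY}. Sch\"affer and Yannakakis~\cite{SY} proved that finding a locally maximal cut, or a stable state of a symmetric threshold network without self-loops, is PLS-complete. Fearnley \textit{et al.}~\cite{FGHS} showed that gradient descent on bounded domains is captured by the subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and later~\cite{FGHS2} that finding a KKT point of an indefinite quadratic program on a box is CLS-complete. Ahmadi and Zhang~\cite{AZ} proved that finding a local minimizer of a quadratic function on a general polytope is NP-hard. These results do not settle the interval portfolio model, whose quadratic part is convex and whose only constraint is the budget. That model leads to threshold networks with a \emph{positive definite} weight matrix. Making a matrix positive definite by enlarging its diagonal creates new stable states, so the known reductions do not carry over. To the best of our knowledge, the complexity of the positive definite case has not been determined.

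\medskip
\noindent Motivated by this gap, we study the portfolio model of~\cite{JS} with $n$ assets, short sales and an exactly known positive definite covariance matrix. Our contributions are the following.
\begin{itemize}
\item For a fixed number of objectives, we test Pareto criticality in polynomial time. We also give a finite method that finds a Pareto critical point that is no worse than the starting point (Theorem~\ref{thm:alg}).
\item We prove that finding a stable state of a positive definite network is PLS-complete (Theorem~\ref{thm:core}). The same follows for local maximization of a strictly convex quadratic on a cube, and for local minimization of a strictly convex quadratic minus the $\ell_1$ norm.
\item We deduce that finding a Pareto critical portfolio that is no worse than the current one is PLS-complete (Theorem~\ref{thm:main}). Hardness needs no transaction costs. It persists for condition number at most $n^\gamma$ and under an exponentially small error tolerance.
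\item We show that the task becomes NP-hard if weak Pareto optimality is required in place of criticality (Theorem~\ref{thm:np}).
\end{itemize}

\noindent The article proceeds as follows. Section~\ref{sec:pre} states the problem and the solution concepts. Section~\ref{sec:method} presents the criticality test and the finite method. Section~\ref{sec:complexity} contains the main reduction, which is applied to portfolio selection in Section~\ref{sec:app}. Section~\ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and recalls what we need from complexity theory and interval analysis.

\subsection*{Notations and basic concepts}
We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones, $|x|$ for the vector of absolute values, and $a_+=\max\{a,0\}$. We put $\sgn a=1$ for $a\ge0$ and $\sgn a=-1$ otherwise. The one-sided directional derivative of $f$ is $f'(x;d)$. All input data are rational and written in binary.

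A search problem \emph{reduces} to a second one if there are two polynomial-time maps. The first turns an instance into an instance of the second problem. The other turns any solution of the new instance into a solution of the original one.

\begin{definition}[PLS~\cite{JPY,FGHS}]
An instance of \textsc{LocalOpt} consists of two Boolean circuits. The circuit $S$ maps bit strings to bit strings of the same length, and the circuit $\val$ maps these strings to nonnegative integers. A solution is a string $\sigma$ with $\val(S(\sigma))\le\val(\sigma)$. A problem is \emph{in PLS} if it reduces to \textsc{LocalOpt}, \emph{PLS-hard} if \textsc{LocalOpt} reduces to it, and \emph{PLS-complete} if both hold.
\end{definition}

\begin{lemma}[\cite{KTK}]\label{lem:qp}
For a convex quadratic program with rational data and linear constraints, feasibility can be decided in polynomial time. If the optimum is attained, an exact rational minimizer can be computed in polynomial time.
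\end{lemma}

\subsection*{Interval valued functions}
For compact intervals, $\oplus$ is the Minkowski sum and $\odot$ is multiplication by a real number. We write $\mathcal U\preceq\mathcal V$ if $\underline{\mathcal U}\le\underline{\mathcal V}$ and $\overline{\mathcal U}\le\overline{\mathcal V}$, and $\mathcal U\prec\mathcal V$ if moreover $\mathcal U\ne\mathcal V$. The $gH$-difference $\mathcal U\ominus_{gH}\mathcal V$ is the interval spanned by $\underline{\mathcal U}-\underline{\mathcal V}$ and $\overline{\mathcal U}-\overline{\mathcal V}$. Hence, if the endpoints of $F=[\underline F,\overline F]$ are directionally differentiable, then
\[
F'_{gH}(x;d):=\lim_{t\to0^+}\tfrac1t\odot\big(F(x+td)\ominus_{gH}F(x)\big)
\]
is the interval spanned by $\underline F'(x;d)$ and $\overline F'(x;d)$.

\subsection*{Multiobjective interval valued problem}
Fix $m\ge2$. Let $X=\{x\in\R^n:\one^\top x=1\}$, and let $h\in X$ be the current point. We consider
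\[
\textbf{MIVOP}\qquad \min_{x\in X}\ F(x):=(F_1(x),\dots,F_m(x))^\top .
\]
Here $F_m=[V,V]$, where $V(x)=x^\top\Sigma x$ and $\Sigma$ is positive definite, and
\[
F_i(x)=\bigoplus_{j=1}^n\mathcal A_{ij}\odot x_j\ \oplus\ \bigoplus_{j=1}^n\mathcal C_{ij}\odot|x_j-h_j|,\qquad i<m,
\]
with $\mathcal A_{ij}=[a_{ij}-\rho_{ij},a_{ij}+\rho_{ij}]$ and $\mathcal C_{ij}=[\underline c_{ij},\overline c_{ij}]\subset[0,\infty)$. Thus, for $i<m$,
\begin{equation}\label{eq:ends}
\underline{F_i}(x)=a_i^\top x-\rho_i^\top|x|+\underline c_i^\top|x-h|,\qquad
\overline{F_i}(x)=a_i^\top x+\rho_i^\top|x|+\overline c_i^\top|x-h|.
\end{equation}
We call these functions, together with $V$, the \emph{endpoint functions}. The relation $F(x)\preceq F(y)$ is understood componentwise.

\begin{definition}[Solution concepts, as in~\cite{JS}]
A point $x\in X$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{Pareto optimal} if no other $y\in X$ satisfies $F(y)\preceq F(x)$, and \emph{locally} Pareto optimal if no such $y$ exists near $x$;
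\item \emph{weakly Pareto optimal} if no $y\in X$ satisfies $F_i(y)\prec F_i(x)$ for all $i$;
\item \emph{Pareto critical} if no $d$ with $\one^\top d=0$ satisfies $F'_{gH,i}(x;d)\prec[0,0]$ for all $i$.
\end{enumerate}
\end{definition}

\begin{definition}[Improvement]
A point $x\in X$ is an \emph{improvement} if $F(x)\preceq F(h)$. For $\epsilon\ge0$, a point $x\in X$ is an \emph{$\epsilon$-solution} if $f(x)\le f(h)+\epsilon$ for every endpoint function $f$, and
\[
\max_f f'(x;d)\ge-\epsilon\|d\|_1\quad\text{whenever }\one^\top d=0,
\]
where the maximum runs over the endpoint functions.
\end{definition}

\noindent Our task is to find a Pareto critical improvement. Every such point is an $\epsilon$-solution for all $\epsilon\ge0$. The requirement of improvement is met by any descent method started at $h$. It is also essential, since otherwise the minimizer of $V$ on $X$ is a trivial answer.

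\section{Sign update method}\label{sec:method}

In this section, we develop an exact criticality test and a finite method. We begin by explaining why the test of~\cite{MG,JS} cannot serve here.

\begin{remark}
Those methods replace $F'_{gH,i}(x;d)$ by an expression built from $\nabla_{gH}F_i(x)^\top\odot d$, which can be a strictly larger interval. Take $m=n=2$, $\mathcal A_{11}=[0,2]$, $\mathcal A_{12}=[1,3]$, zero costs and $\Sigma=I$. At $x=(\frac14,\frac34)$, the direction $d=(1,-1)$ gives $F'_{gH,1}(x;d)=F'_{gH,2}(x;d)=[-1,-1]$. So $x$ is not Pareto critical. However, the products of $\nabla_{gH}F_1=(\mathcal A_{11},\mathcal A_{12})^\top$ with $d$ and $-d$ are $[-3,1]$ and $[-1,3]$, and neither reveals a descent.
\end{remark}

\noindent We call $d$ an \emph{improving direction} at $x$ if
\[
\one^\top d=0,\qquad V'(x;d)<0,\qquad \underline{F_i}'(x;d)\le0\ \text{ and }\ \overline{F_i}'(x;d)\le0\ \text{ for all } i<m .
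\]

\begin{proposition}\label{prop:test}
Let $m$ be fixed and let $x\in X$ be rational.
\begin{enumerate}[label=(\roman*)]
\item In polynomial time, one can decide whether $x$ is Pareto critical, and find an improving direction if there is one.
\item If there is no improving direction, then $x$ is Pareto critical and locally Pareto optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Consider the map that sends $d$ to the vector in $\R^{2m}$ formed by $\one^\top d$ and the directional derivatives of the $2m-1$ endpoint functions. By~\eqref{eq:ends}, this map is linear on each closed orthant. By Carath\'eodory's theorem for cones, each of its values is attained at a vector with at most $2m$ nonzero entries.

There are at most $(2n+1)^{2m}$ choices for these entries and their signs. For each choice, the conditions on $d$ are linear. Indeed, $F'_{gH,i}(x;d)\prec[0,0]$ means that both endpoint derivatives are nonpositive and their sum is negative, and by homogeneity each condition ``$<0$'' can be replaced by ``$\le-1$''. So polynomially many linear programs answer both questions.

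(ii) A direction that violates criticality is improving, so $x$ is Pareto critical. Now let $y\in X\setminus\{x\}$ satisfy $F(y)\preceq F(x)$, and put $d=y-x$. Strict convexity gives $V'(x;d)<V(y)-V(x)\le0$. If $y$ is near $x$, each function $f$ in~\eqref{eq:ends} satisfies $f'(x;d)=f(y)-f(x)\le0$. Then $d$ is improving, a contradiction.
\end{proof}

\noindent To move between orthants, we linearize the concave terms, as is usual in difference-of-convex programming~\cite{PL,PRA}. For $s\in\{-1,1\}^n$, consider
\begin{align*}
\textbf{QP}(s)\qquad \min_{x\in X}\ V(x)\quad\text{subject to}\quad
&a_i^\top x-\textstyle\sum_j\rho_{ij}s_jx_j+\underline c_i^\top|x-h|\le\underline{F_i}(h),\\
&\overline{F_i}(x)\le\overline{F_i}(h),\qquad i<m .
\end{align*}
With auxiliary variables for the absolute values, this is a convex quadratic program. If it is feasible, it has a unique minimizer $x(s)$. Since $s_jx_j\le|x_j|$, each feasible point satisfies $F_i(x)\preceq F_i(h)$ for all $i<m$.

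\begin{algorithm}[H]
\caption{Sign update method for MIVOP}\label{alg}
\begin{algorithmic}[1]
\State Put $s_j=\sgn h_j$ for all $j$.
\State Compute $x=x(s)$.
\State Search for an improving direction $d$ at $x$. If there is none, return $x$.
\State Put $s_j=\sgn x_j$ if $x_j\ne0$, and $s_j=\sgn d_j$ otherwise. Go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $m$ be fixed. Algorithm~\ref{alg} stops after at most $2^n$ iterations, each taking polynomial time. It returns a rational improvement that is Pareto critical and locally Pareto optimal. The problem of finding such a point is in PLS.
\end{theorem}
\begin{proof}
Call $s$ \emph{admissible} if QP$(s)$ is feasible and $V(x(s))\le V(h)$. In that case $x(s)$ is an improvement. The vector $s^0$ of Step 1 is admissible, because $h$ is feasible for QP$(s^0)$.

Let $s$ be admissible, and let Step 4 produce $s'$ from $x$ and $d$. For small $t>0$, we have $s'_j(x_j+td_j)=|x_j+td_j|$ for all $j$, and $F_i(x+td)\preceq F_i(x)$ for all $i<m$. Hence $x+td$ is feasible for QP$(s')$, and $V(x(s'))<V(x(s))$. Thus $s'$ is admissible and no sign vector repeats. Lemma~\ref{lem:qp} and Proposition~\ref{prop:test} now give the claims about the algorithm.

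The numbers $V(x(s))$ have polynomial bit length. So distinct ones differ by at least $2^{-P}$, for some polynomially bounded $P$. For admissible $s$, put
\[
\val(s)=1+\big\lfloor2^P\big(V(h)-V(x(s))\big)\big\rfloor,
\]
and let $S(s)=s'$, or $S(s)=s$ if Step 3 stops. For all other $s$, put $\val(s)=0$ and $S(s)=s^0$. Every solution of this \textsc{LocalOpt} instance is an admissible vector at which Step 3 stops.
\end{proof}

\begin{remark}\label{rem:easy}
Suppose that all $\rho_{ij}$ vanish, or that $h\ge0$ and the constraint $x\ge0$ is added to $X$. Then QP$(\one)$ minimizes $V$ over all points with $F_i(x)\preceq F_i(h)$ for $i<m$. Its unique solution is a Pareto optimal improvement, and it is found in polynomial time.
\end{remark}

\section{Complexity analysis}\label{sec:complexity}

In this section, we prove that the following problem on sign vectors is PLS-complete for positive definite matrices.

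\begin{definition}
Given a symmetric matrix $Q\in\R^{N\times N}$ and $q\in\R^N$, a vector $s\in\{-1,1\}^N$ is \emph{stable} if $s_j(Qs+q)_j\ge0$ for all $j$.
\end{definition}

\noindent We use three known devices: simulation of a circuit with geometrically decreasing weights, control bits that release a register (see~\cite{Krentel,SY} for both), and a separate unit for each bit of the objective value, as in the inapproximability proof of Skopalik and V\"ocking~\cite{SV}. The obstacle here is that the output of a simulated circuit has exponentially small weight. A positive definite matrix ties each variable to its present value, so such an output cannot rewrite the input. We overcome this with chains of registers. Each register copies a certificate from a register that is only polynomially lighter, checks it, and then offers it to the next heavier one.

The reduction has two stages. We first build a convex piecewise linear function $E$, and then replace it by a convex quadratic.

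\subsection*{Certificates}
Fix an instance $(S,\val)$ of \textsc{LocalOpt}. Assume that $\val$ has $p$ output gates and that every gate has at most two inputs. A \emph{transcript} $t$ is a bit string with one position for each input and each gate of $\val$. It is \emph{correct} if every gate position holds the value computed from the positions of its inputs. Let $v_1(t),\dots,v_p(t)$ be the output positions, with the most significant bit first.

For $\alpha\in\{0,1\}^p$, we call $t$ an \emph{$i$-certificate} for $\alpha$ if
\[
t\text{ is correct},\qquad v_l(t)=\alpha_l\ \text{ for all }l<i,\qquad v_i(t)=1 .
\]
This is a list of $C_i$ conditions, each on at most three bits of $(t,\alpha_1,\dots,\alpha_{i-1})$. Let $\mathcal K_i$ be the set of pairs formed by a condition and an assignment of its bits that satisfies it. For $c\in\mathcal K_i$, let $\mu_c(t,\alpha)\in\{0,1,2,3\}$ be the number of bits at which $(t,\alpha)$ disagrees with the assignment. This is an affine function with coefficients in $\{0,\pm1\}$. Each condition has at most one matching assignment, so
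\begin{equation}\label{eq:count}
\#\{c\in\mathcal K_i:\mu_c(t,\alpha)=0\}\le C_i,
\end{equation}
with equality exactly when $t$ is an $i$-certificate for $\alpha$.

Next, we define a circuit $H$ whose inputs are $\alpha$ and transcripts $t^1,\dots,t^p$. Let $\sigma^*$ be the input part of $t^i$ for the largest $i$ with $\alpha_i=1$, and let $\sigma^*$ be the zero string if $\alpha=0$. The output $y$ of $H$ is the correct transcript with input part $S(\sigma^*)$. We build $H$ from polynomially many NAND gates $g_1,\dots,g_D$, listed in topological order, with distinct gates as outputs.

\subsection*{A convex piecewise linear function}
Put $T=p+D+3$. The binary vector $z$ consists of the gate variables $g_1,\dots,g_D$ and, for all $1\le i\le p$ and $i\le\nu\le T$, a \emph{flag} $\theta^{i,\nu}\in\{0,1\}$ and a \emph{register} $t^{i,\nu}$ that holds a transcript. We call $i$ the chain and $\nu$ the level. The circuit $H$ reads the first level of each chain and feeds the last one, through the conventions
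\[
\alpha_i:=\theta^{i,i},\qquad t^i:=t^{i,i},\qquad \theta^{i,T+1}:=1,\qquad t^{i,T+1}:=y .
\]

A \emph{hinge} is a term $w\,(\ell(z))_+$ with a weight $w>0$ and an affine function $\ell$. It is \emph{on} at $z$ if $\ell(z)>0$. We use three kinds of hinges, which depend on a number $R$.
\begin{itemize}
\item \emph{Check hinges.} For each $(i,\nu)$ and each $c\in\mathcal K_i$, take
\[
R^{-\nu}\Big(\theta^{i,\nu}-2\mu_c(t^{i,\nu},\alpha)+R^{-2}\big(\theta^{i,\nu+1}-\tfrac12-\mu_c(t^{i,\nu+1},\alpha)\big)\Big)_+ .
\]
\item \emph{Copy hinges.} For each $(i,\nu)$, each position $l$, and each of the two literals $\lambda(t)=t_l$ and $\lambda(t)=1-t_l$, take
\[
R^{-\nu-2}\Big(\lambda(t^{i,\nu})+2\lambda(t^{i,\nu+1})+2\theta^{i,\nu+1}-\tfrac72\Big)_+ .
\]
\item \emph{Gate hinges.} For each gate $g_e$, with input variables $g'$ and $g''$, take
\[
R^{-(p+2+e)}\Big(g_e+\tfrac52-2g'-2g''\Big)_+ .
\]
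\end{itemize}
The number $J$ of hinges is polynomial and does not depend on $R$. Let $R$ be the least power of $4$ with $R\ge100J$. List the hinges as $w_k(\ell_k)_+$, and define
\[
E(z)=E_0(z)+\sum_{k=1}^Jw_k(\ell_k(z))_+,\qquad
E_0(z)=-\sum_{i,\nu}R^{-\nu}\big(C_i-\tfrac12\big)\theta^{i,\nu}-\tfrac12\sum_eR^{-(p+2+e)}g_e .
\]
Each $\ell_k$ involves at most eight variables, and at every binary $z$,
\begin{equation}\label{eq:bounds}
\tfrac12R^{-2}\le|\ell_k(z)|\le7,\qquad|\partial_j\ell_k|\le4 .
\end{equation}
In particular, $E$ is differentiable at every binary point. The formulas give the following rules.
\begin{enumerate}[label=(R\arabic*)]
\item A check hinge is on exactly when $\mu_c(t^{i,\nu},\alpha)=0$ and at least one of the following holds: (a) $\theta^{i,\nu}=1$; (b) $\theta^{i,\nu+1}=1$ and $\mu_c(t^{i,\nu+1},\alpha)=0$.
\item A copy hinge is on exactly when $\theta^{i,\nu+1}=1$ and $\lambda(t^{i,\nu+1})=1$.
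\item A gate hinge is on exactly when the NAND of $g'$ and $g''$ is $1$.
\end{enumerate}

\noindent Let $W_j$ be the largest weight of a hinge that contains $z_j$. We call a binary $z$ \emph{almost stable} if
\begin{equation}\label{eq:almost}
(1-2z_j)\,\partial_jE(z)\le R^{-4}W_j\qquad\text{for all }j .
\end{equation}
The left side is the slope of $E$ in the direction that flips $z_j$. The relative tolerance $R^{-4}$ is only polynomially small, and the second stage depends on this.

\begin{lemma}\label{lem:chain}
If $z$ is almost stable, then the string $\sigma^*$ determined by $z$ satisfies $\val(S(\sigma^*))\le\val(\sigma^*)$.
\end{lemma}
\begin{proof}
We use $4J/R\le\frac1{25}$ throughout. A flag or register bit of level $\nu$ has $W_j\le R^{1-\nu}$, so its tolerance in~\eqref{eq:almost} is at most $R^{-\nu-3}$.

\medskip
\noindent(i) \emph{The gates compute $H$.} Let $w=R^{-(p+2+e)}$. By (R3), the hinge and the linear term of $g_e$ together contribute $w/2$ to $\partial E/\partial g_e$ if the NAND of its inputs is $1$, and $-w/2$ otherwise. Any other hinge containing $g_e$ belongs to a later gate or to level $T$, so it has weight at most $w/R$. Together these contribute at most $w/25$ in absolute value. The tolerance is $R^{-4}w$. Hence $g_e$ equals the NAND of its inputs, and $y$ is the correct transcript of $S(\sigma^*)$.

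\medskip
\noindent(ii) \emph{A flag equal to $1$ marks a certificate.} Let $n_{i,\nu}$ be the number of check hinges of $(i,\nu)$ that are on. By (R1) and~\eqref{eq:count}, $n_{i,\nu}\le C_i$. These hinges and $E_0$ contribute
\[
R^{-\nu}\big(n_{i,\nu}-C_i+\tfrac12\big)
\]
to $\partial E/\partial\theta^{i,\nu}$.

If $\nu>i$, the flag occurs elsewhere only in the hinges of $(i,\nu-1)$. A check hinge there contributes at most $R^{1-\nu}R^{-2}$, and a copy hinge at most $2R^{-\nu-1}$. If $\nu=i$, the flag is $\alpha_i$. It occurs elsewhere only in check hinges of chains $i'>i$ and in gate hinges, all of weight at most $R^{-\nu-1}$. In both cases the other contributions total at most $4JR^{-\nu-1}\le R^{-\nu}/25$ in absolute value. Therefore
\begin{equation}\label{eq:flag}
\theta^{i,\nu}=1\quad\Longleftrightarrow\quad n_{i,\nu}=C_i .
\end{equation}
In particular, if $\theta^{i,\nu}=1$, then $t^{i,\nu}$ is an $i$-certificate for $\alpha$, by (R1) and~\eqref{eq:count}.

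\medskip
\noindent(iii) \emph{If $y$ is an $i$-certificate for $\alpha$, then $\alpha_i=1$.} Suppose that $\alpha_i=0$. Let $\nu\in\{i,\dots,T\}$ be the smallest level with $\theta^{i,\nu+1}=1$. Then the flags of chain $i$ at levels $i,\dots,\nu$ vanish. Moreover, $t^{i,\nu+1}$ is an $i$-certificate, by (ii) if $\nu<T$ and by assumption if $\nu=T$.

We claim that $t^{i,\nu}=t^{i,\nu+1}$. Suppose that they differ at position $l$, and consider all the hinges that contain $t_l^{i,\nu}$.
\begin{itemize}
\item If $\nu>i$, all hinges of $(i,\nu-1)$ are off by (R1) and (R2), since $\theta^{i,\nu-1}=\theta^{i,\nu}=0$.
\item A check hinge of $(i,\nu)$ that involves position $l$ is off. Indeed, since $\theta^{i,\nu}=0$, (R1) would require both registers to agree with the same assignment.
\item Exactly one of the two copy hinges of $(i,\nu)$ at position $l$ is on. It contributes $R^{-\nu-2}$ to the slope in the direction that flips $t_l^{i,\nu}$.
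\item If $\nu=i$, the gate hinges contribute at most $4JR^{-p-3}\le R^{-\nu-2}/25$ in absolute value.
\end{itemize}
So this slope is at least $\frac{24}{25}R^{-\nu-2}>R^{-\nu-3}$, which contradicts~\eqref{eq:almost}. This proves the claim.

Both registers now hold the same $i$-certificate, and $\theta^{i,\nu+1}=1$. By (R1), $n_{i,\nu}=C_i$. Then~\eqref{eq:flag} gives $\theta^{i,\nu}=1$, a contradiction.

\medskip
\noindent(iv) \emph{Conclusion.} Read $\alpha$ as a binary number. We have $\val(\sigma^*)\ge\alpha$. This is clear if $\alpha=0$. Otherwise, let $i$ be the last index with $\alpha_i=1$. By (ii), the binary expansion of $\val(\sigma^*)$ begins with $\alpha_1,\dots,\alpha_i$, while the remaining bits of $\alpha$ vanish.

Suppose that $\val(S(\sigma^*))>\alpha$, and let $i$ be the first position at which these two numbers differ. Then $\alpha_i=0$, and by (i), $y$ is an $i$-certificate for $\alpha$. This contradicts (iii). Hence $\val(S(\sigma^*))\le\alpha\le\val(\sigma^*)$.
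\end{proof}

\subsection*{A convex quadratic function}
Put $L=R^5$, $K=R^8$ and $\delta=R^{-11}$. For each hinge $k$, introduce binary variables $u_{k1},\dots,u_{kK}$, with mean $\bar u_k$. Define
\[
\widetilde E(z,u)=E_0(z)+\sum_{k=1}^Jw_k\bigg[\frac{(\ell_k(z)+L\bar u_k)^2}{2L}-\frac{L}{K^2}\sum_{a=1}^Ka\,u_{ka}\bigg]
+\frac\delta2\bigg[\sum_jW_jz_j^2+\sum_{k,a}w_ku_{ka}^2\bigg].
\]
The linear terms in $u$ are chosen to offset the attraction among the variables of one hinge.

\begin{lemma}\label{lem:quad}
Let $(z,u)$ be binary. Suppose that the partial derivative of $\widetilde E$ is nonnegative in every variable equal to $1$, and nonpositive in every variable equal to $0$. Then $z$ is almost stable.
\end{lemma}
\begin{proof}
Fix $k$ and let $b=K\bar u_k$ be the number of ones among the $u_{ka}$. Since $L/K=K\delta=R^{-3}$,
\[
\frac{\partial\widetilde E}{\partial u_{ka}}=\frac{w_k}{K}\Big[\ell_k(z)+R^{-3}(b-a+u_{ka})\Big].
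\]
Suppose that $\ell_k(z)>0$ and $b<K$. Then $u_{ka}=0$ for some $a\le b+1$. For this $a$, the bracket is at least $\ell_k(z)-R^{-3}$, which is positive by~\eqref{eq:bounds}. This is a contradiction.

Suppose next that $\ell_k(z)<0$ and $b>0$. Then $u_{ka}=1$ for some $a\ge b$. The bracket is at most $\ell_k(z)+R^{-3}<0$, again a contradiction.

Thus $\bar u_k=1$ if hinge $k$ is on, and $\bar u_k=0$ otherwise. It follows that
\[
\frac{\partial\widetilde E}{\partial z_j}-\partial_jE(z)=\frac1L\sum_kw_k\,\ell_k(z)\,\partial_j\ell_k+\delta W_jz_j .
\]
By~\eqref{eq:bounds}, the absolute value of the right side is at most $(28J/L+\delta)W_j\le R^{-4}W_j$. This gives~\eqref{eq:almost}.
\end{proof}

\begin{theorem}\label{thm:core}
Finding a stable vector for a rational positive definite matrix $Q$ and a rational vector $q$ is PLS-complete. It remains PLS-hard when $Q$ is given in the form
\begin{equation}\label{eq:form}
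Q=\Omega G\Omega,\qquad\Omega=\diag(\omega),\quad\omega>0,\qquad\text{all eigenvalues of $G$ in }[N^{-2},1],
\end{equation}
with rational $\omega$ and $G$, and $N\ge3$.
\end{theorem}
\begin{proof}
Let $\Gamma(s)=\frac12s^\top Qs+q^\top s$. Flipping $s_j$ changes $\Gamma$ by
\begin{equation}\label{eq:flip}
2Q_{jj}-2s_j(Qs+q)_j .
\end{equation}
If no flip increases $\Gamma$, then $s_j(Qs+q)_j\ge Q_{jj}>0$ for all $j$. So the problem is in PLS.

For hardness, write the gradient of $\widetilde E$ at $\zeta=(z,u)$ as $Q\zeta+q^0$, and put $q=Q\one+2q^0$. For $s=2\zeta-\one$, the gradient equals $\frac12(Qs+q)$. By Lemmas~\ref{lem:quad} and~\ref{lem:chain}, every stable vector yields a solution of \textsc{LocalOpt}. The number $N$ of variables and the bit length of the data are polynomial.

It remains to verify~\eqref{eq:form}. Let the entry of $\omega$ be $\sqrt{W_j}$ for $z_j$ and $\sqrt{w_k}$ for $u_{ka}$. These numbers are rational, because the weights are integer powers of $4$. With $n_k=\nabla(\ell_k+L\bar u_k)$, we have
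\[
G=\Omega^{-1}Q\Omega^{-1}=\delta I+\sum_k\frac{w_k}{L}(\Omega^{-1}n_k)(\Omega^{-1}n_k)^\top .
\]
On the support of $n_k$, the entries of $\omega$ are at least $\sqrt{w_k}$. Hence
\[
w_k\|\Omega^{-1}n_k\|^2\le\|n_k\|^2\le128+L^2/K\le2R^2 .
\]
The eigenvalues of $G$ therefore lie between $\delta$ and $\delta+2JR^{-3}\le1$. Finally, $N\ge R^8$ gives $\delta\ge N^{-2}$.
\end{proof}

\begin{corollary}
For rational $q$ and rational positive definite $Q$, the following problems are PLS-complete:
\begin{enumerate}[label=(\roman*)]
\item finding a local maximizer of $\Gamma(x)=\frac12x^\top Qx+q^\top x$ on $[-1,1]^N$;
\item finding a local minimizer of $\Theta(x)=\frac12(x-q)^\top Q^{-1}(x-q)-\|x\|_1$ on $\R^N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that $s_j(Qs+q)_j>0$ for all $j$. Then $s$ is a local maximizer of $\Gamma$ on the cube. Near $Qs+q$, the function $\Theta$ is a convex quadratic whose gradient vanishes at that point, so $Qs+q$ is a local minimizer. By~\eqref{eq:flip}, both problems are in PLS.

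Conversely, a local maximizer of the strictly convex function $\Gamma$ is a vertex, and the first-order conditions say that it is stable. A local minimizer $x$ of $\Theta$ has no zero entry, since at such an entry the derivatives in the two opposite coordinate directions would sum to $-2$. Hence $x=Qs+q$ with $s=\sgn x$, and $s$ is stable.
\end{proof}

\begin{remark}
The wide spread of the entries of $\omega$ cannot be avoided. Start from $s=\sgn q$ and flip entries that violate stability. In total $\Gamma$ can increase by at most $\frac12N\|Q\|$, and by~\eqref{eq:flip} each flip gains at least $2\min_jQ_{jj}$. So a stable vector is found in polynomial time if~\eqref{eq:form} holds and $\max_j\omega_j/\min_j\omega_j$ is polynomially bounded.
\end{remark}

\section{Application}\label{sec:app}

In this section, we apply Theorem~\ref{thm:core} to mean--variance portfolio selection. Let $x_j$ be the fraction of wealth in asset $j$, where a negative value is a short sale. Let $h$ be the current portfolio, $\Sigma$ the covariance matrix, $\mathcal R_j=[r_j-\rho_j,r_j+\rho_j]$ the expected return, and $\mathcal C_j$ the transaction cost rate. The \emph{portfolio model} is MIVOP with $m=2$, $\mathcal A_{1j}=(-1)\odot\mathcal R_j$ and $\mathcal C_{1j}=\mathcal C_j$. Our hard instances have zero costs, so that
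\[
F_1(x)=\big[-r^\top x-\rho^\top|x|,\ -r^\top x+\rho^\top|x|\big].
\]

\noindent Take $(Q,q)$ of the form~\eqref{eq:form}, and put $M=G^{-1}$ and $\hat r=\frac12M\Omega^{-1}q$. Let $B$ be a positive integer of polynomial bit length such that $BQ$ and $Bq$ are integral and
\[
B\ge\max\big\{N,\ \|\hat r\|,\ \|\omega\|,\ 1/\min_j\omega_j\big\}.
\]
Put $\tau=1/(1000B^5)$ and $\epsilon=\tau^2$, and fix an integer $k\ge N+2$. We use $n=2+N+k$ assets and write $x=(x_1,x_2,\xi,y)$, with $\xi\in\R^N$ and $y\in\R^k$. The returns and holdings are as follows.
\[
\begin{array}{c|cccc}
\text{position}&x_1&x_2&\xi_j&y_l\\\hline
\text{expected return}&[0,1]&[1,1]&[\tau(\hat r_j-\omega_j),\ \tau(\hat r_j+\omega_j)]&[0,0]\\
\text{current holding}&1/4&1/4&0&1/(2k)
\end{array}
\]
The variance is
\[
V(x)=6x_1^2+8x_2^2+\xi^\top M\xi+U(y)+\tfrac1k(\one^\top x)^2,\qquad U(y)=\|y\|^2-\tfrac1k(\one^\top y)^2\ge0 .
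\]
The last term of $V$ is constant on $X$, and $U$ does not change when a multiple of $\one$ is added to $y$. So the budget can always be balanced through $y$ at no cost. The first two assets fix the rates at which the three endpoint functions can be traded against one another. The next lemma makes this precise.

\begin{lemma}\label{lem:embed}
The instance has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The matrix $\Sigma$ is positive definite, with condition number at most $3(N^2+2)$.
\item Let $x\in X$ satisfy $f(x)\le f(h)+\epsilon$ for every endpoint function $f$. Then $x_1\ge\frac15$, and the numbers $a=16x_2$ and $b=24x_1-16x_2$ satisfy
\[
|a-4|\le32\tau B,\qquad|b-2|\le80\tau B .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $x'=(x_1,x_2,\xi)$, $t=\one^\top y/\sqrt k$ and $t'=\one^\top x'/\sqrt k$. Then $|t'|\le\|x'\|$ and $\|x\|^2=\|x'\|^2+U(y)+t^2$. The first three terms of $V$ sum to a number between $\|x'\|^2$ and $N^2\|x'\|^2$, and the last term is $(t+t')^2$. The inequalities $t^2\le2(t+t')^2+2\|x'\|^2$ and $(t+t')^2\le2t^2+2\|x'\|^2$ give
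\[
\tfrac13\|x\|^2\le V(x)\le(N^2+2)\|x\|^2 .
\]

(ii) Let $\Lambda=V+3\underline{F_1}+\overline{F_1}=V-4r^\top x-2\rho^\top|x|$. On $X$,
\begin{equation}\label{eq:Lambda}
\Lambda(x)-\Lambda(h)=\varphi(x_1)+8\big(x_2-\tfrac14\big)^2+U(y)+\Psi(\xi),
\end{equation}
where
\[
\varphi(x_1)=6x_1^2-2x_1-|x_1|+\tfrac38,\qquad
\Psi(\xi)=\xi^\top M\xi-4\tau\hat r^\top\xi-2\tau\omega^\top|\xi| .
\]
The left side of~\eqref{eq:Lambda} is at most $5\epsilon$, and $\Psi(\xi)\ge\|\xi\|^2-6\tau B\|\xi\|\ge-9\tau^2B^2$. Hence
\[
\varphi(x_1)+8\big(x_2-\tfrac14\big)^2\le14\tau^2B^2 .
\]
Now $\varphi(x_1)\ge\frac38$ for $x_1\le0$, and $\varphi(x_1)=6(x_1-\frac14)^2$ for $x_1\ge0$. So both $x_1$ and $x_2$ lie within $2\tau B$ of $\frac14$, and the claims follow.
\end{proof}

\begin{lemma}\label{lem:decode}
If $x$ is an $\epsilon$-solution, then $s=\sgn\xi$ is stable for $(Q,q)$.
\end{lemma}
\begin{proof}
Fix $j\le N$ and $\varsigma\in\{-1,1\}$. Moving $\xi_j$ with velocity $\varsigma$ changes $r^\top x$ at the rate $u=\varsigma\tau\hat r_j$. It changes $\rho^\top|x|$ at the rate
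\[
v=\begin{cases}\varsigma s_j\tau\omega_j,&\xi_j\ne0,\\ \tau\omega_j,&\xi_j=0.\end{cases}
\]
Note that $|u|,|v|\le\tau B$. Extend this move to a direction $d$ with $\one^\top d=0$, by taking
\[
d_1=-2v,\qquad d_2=v-u+4\epsilon,
\]
and a suitable multiple of $\one$ as the $y$-part. Then $\|d\|_1\le2(1+4\tau B+4\epsilon)\le3$.

Since $x_1>0$, the derivative of $\rho^\top|x|$ along $d$ is $\frac12d_1+v=0$. Also, $r^\top d=\frac12d_1+d_2+u=4\epsilon$. So both endpoints of $F_1$ have derivative $-4\epsilon<-\epsilon\|d\|_1$. As $x$ is an $\epsilon$-solution, it follows that
\[
-3\epsilon\le V'(x;d)=2\varsigma(M\xi)_j-au-bv+4a\epsilon .
\]
By Lemma~\ref{lem:embed}(ii), $3\epsilon+4a\epsilon+|a-4||u|+|b-2||v|\le140\tau^2B^2$. With $\eta=70\tau^2B^2$, we obtain
\begin{equation}\label{eq:stat}
\varsigma\,(M\xi-2\tau\hat r)_j-v\ge-\eta\qquad\text{for }\varsigma=\pm1 .
\end{equation}

If $\xi_j=0$, adding the two inequalities gives $\tau\omega_j\le\eta$. This is impossible, because $\tau\omega_j\ge\tau/B>\eta$. So $\xi$ has no zero entry, and~\eqref{eq:stat} gives
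\[
M\xi=\tau\big(M\Omega^{-1}q+\Omega s\big)+e,\qquad\|e\|\le\sqrt N\eta\le B\eta .
\]
Multiplying by $\Omega G/\tau$, we get
\[
\Omega\xi/\tau=q+Qs+\Omega Ge/\tau,\qquad\|\Omega Ge/\tau\|\le70\tau B^4<1/B .
\]
Since $s_j\xi_j>0$, we have $s_j(Qs+q)_j>-1/B$. This number is an integer multiple of $1/B$, so it is nonnegative.
\end{proof}

\noindent We can now prove the main result.

\begin{theorem}\label{thm:main}
For every fixed $m\ge2$, finding a Pareto critical improvement for MIVOP is PLS-complete. Moreover, fix $\gamma>0$ and restrict the portfolio model to instances with zero transaction costs, holdings $h\ge0$, and a covariance matrix of condition number at most $n^\gamma$. On these instances it is PLS-hard to find a Pareto critical improvement, and even to find an $\epsilon$-solution when $\epsilon>0$ is given in binary.
\end{theorem}
\begin{proof}
Membership in PLS is Theorem~\ref{thm:alg}. In the construction above, choose a polynomially bounded $k\ge\max\{N+2,(3N^2+6)^{1/\gamma}\}$. By Lemma~\ref{lem:embed}(i), the instance obeys the stated restrictions. The instance and $\epsilon$ have polynomial bit length and are computable in polynomial time. Every Pareto critical improvement is an $\epsilon$-solution. By Lemma~\ref{lem:decode}, every $\epsilon$-solution yields a stable vector. So Theorem~\ref{thm:core} gives hardness. For $m>2$, repeat the objective $F_1$.
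\end{proof}

\begin{remark}
Unless every problem in PLS is solvable in polynomial time, no method finds an $\epsilon$-solution in time polynomial in the input length, the condition number and $\log(1/\epsilon)$. This holds although the risk is strongly convex and the return has a constant $gH$-gradient. The theorem says nothing about accuracies $\epsilon$ that are only polynomially small. Nor does it concern convex interval valued objectives, since $\underline{F_1}$ is concave here.
\end{remark}

\noindent Finally, the same embedding settles the global version of the task.

\begin{theorem}\label{thm:np}
Under the restrictions of Theorem~\ref{thm:main}, finding a weakly Pareto optimal improvement for the portfolio model is NP-hard.
\end{theorem}
\begin{proof}
Finding a maximum cut in a simple graph is NP-hard~\cite{GJS}. Let $\mathcal L$ be the Laplacian of such a graph on $N\ge3$ vertices. Its eigenvalues lie in $[0,N]$. Apply the construction to $Q=G=(\mathcal L+I)/(N+1)$, $\omega=\one$ and $q=0$. The maximizers of $s^\top Qs$ are the maximum cuts, and $\Psi(\xi)=\xi^\top M\xi-2\tau\|\xi\|_1$.

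Let $x$ be a weakly Pareto optimal improvement and let $s=\sgn\xi$. Completing the square gives $\Psi(\xi)\ge-\tau^2s^\top Qs$, and~\eqref{eq:Lambda} gives $\Psi(\xi)\le0$. Suppose that $\hat s$ is a larger cut than $s$, and put $\hat\xi=\tau Q\hat s$. Then
\[
\Psi(\hat\xi)\le-\tau^2\hat s^\top Q\hat s\le\Psi(\xi)-\tau^2/B .
\]
A vector with $\Psi\le0$ has Euclidean norm at most $2\tau B$, and hence $\ell_1$ norm at most $2\tau B^2$. So $v=\tau(\|\hat\xi\|_1-\|\xi\|_1)$ satisfies $|v|\le2\tau^2B^2$.

Replace $(x_1,x_2,\xi)$ by $(x_1-2v,\,x_2+v,\,\hat\xi)$, and balance the budget through $y$. The first position stays positive, so $F_1$ is unchanged. The variance changes by
\[
\Psi(\hat\xi)-\Psi(\xi)+(2-b)v+32v^2\le-\tau^2/B+160\tau^3B^3+128\tau^4B^4<0 .
\]
A small further increase of $x_2$, again balanced through $y$, makes all three endpoint functions strictly smaller than at $x$. This is a contradiction, so $s$ is a maximum cut.
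\end{proof}

\section{Conclusion}\label{sec:concl}

In this article, we classified three basic problems for mean--variance selection with interval returns, interval transaction costs, short sales and a known positive definite covariance matrix. Recognizing a Pareto critical portfolio takes polynomial time. Finding one that is no worse than the current holdings is PLS-complete. Finding a weakly Pareto optimal one with this property is NP-hard. Both search problems become polynomial if short sales or the uncertainty of the returns are removed. The central step was the PLS-completeness of local maximization of a strictly convex quadratic function on a cube.

\medskip
\noindent Two questions remain for future research. Our reduction gives condition number $n^\gamma$, and we do not know whether hardness persists for a bounded condition number. It would also be useful to know whether an $\epsilon$-solution can be found in time polynomial in the input length and $1/\epsilon$ for suitably normalized data.

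\end{document}
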